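\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\bf The Control Time of Some Degenerate Wave Equations:\\ a Proof by Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhang and Gao on the equation $w_{tt}=(x^\alpha w_x)_x$ in $(0,L)$, with an $L^2$ Dirichlet control at $x=L$. For $0<\alpha<2$, null controllability holds if $T>T_\alpha=\frac{4}{2-\alpha}L^{1-\alpha/2}$ and fails if $T<T_\alpha$. For $\alpha\ge2$ it fails for every $T$. The controlled solutions are obtained by differentiating the dilations of an uncontrolled one, and a geometric series of ratio $T_\alpha/T$ selects the control. No observability inequality, Bessel function or Ingham-type theorem is used. Both negative statements come from one application of finite propagation speed.
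\end{abstract}

\section{Introduction and main results}

Fix positive numbers $T$, $L$, $\alpha$, and write $Q=(0,L)\times(0,T)$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w_{tt}-(x^\alpha w_x)_x=0 & \text{in } Q,\\[1mm]
w(0,t)=0\ \text{ if }\alpha<1,\qquad (x^\alpha w_x)(0,t)=0\ \text{ if }\alpha\ge1, & t\in(0,T),\\[1mm]
w(L,t)=\theta(t), & t\in(0,T),\\[1mm]
w(\cdot,0)=w_0,\quad w_t(\cdot,0)=w_1 & \text{in }(0,L),
\end{array}\right.
\end{equation}
driven by a control $\theta\in L^2(0,T)$. All functions are real-valued.

Let $H=L^2(0,L)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1_\alpha(0,L)$ consist of the functions $u\in H$ that are locally absolutely continuous on $(0,L]$ and satisfy $x^{\alpha/2}u_x\in H$ and $u(L)=0$. If $\alpha<1$, such functions are absolutely continuous on $[0,L]$, and we also require $u(0)=0$. With
\[
a(f,u)=\int_0^Lx^\alpha f_xu_x\,dx,
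\]
$V$ is a Hilbert space for $(f,u)+a(f,u)$. We have $V\subset H\subset V^*$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V^*$ with $V$. Put $\X=H\times V^*$ and $\Y=V\times H$. For $\alpha<2$, put
\[
\rho=1-\frac\alpha2,\qquad T_\alpha=\frac{2L^\rho}{\rho}=\frac4{2-\alpha}L^{\frac{2-\alpha}2}.
\]
Solutions are understood by transposition, as in \cite{ZG}.

\begin{definition}\label{def}
Given $(w_0,w_1)\in\X$ and $\theta\in L^2(0,T)$, we say that $w\in C([0,T];H)$ solves \eqref{sys} if
\begin{equation}\label{transp}
\int_Qw\xi\,dxdt=\langle w_1,\psi(0)\rangle-(w_0,\psi_t(0))-L^\alpha\int_0^T\theta(t)\psi_x(L,t)\,dt
\end{equation}
for all $\xi\in L^1(0,T;H)$. Here $\psi$ is the weak solution of $\psi_{tt}-(x^\alpha\psi_x)_x=\xi$ with $\psi(T)=\psi_t(T)=0$ and with the boundary conditions of \eqref{sys} for $\theta=0$.
\end{definition}

The following routine fact gives a meaning to the \emph{state} $W(t)=(w(t),w_t(t))$. It appears in \cite{ZG} for $\alpha<2$. We include a proof for all $\alpha$.

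\begin{theorem}\label{wp}
Let $\alpha>0$. For each $(w_0,w_1)\in\X$ and $\theta\in L^2(0,T)$, there is exactly one solution $w$ of \eqref{sys}. It lies in $C^1([0,T];V^*)$, and $(w_0,w_1,\theta)\mapsto W$ is a bounded linear map into $C([0,T];\X)$.
\end{theorem}

The system is \emph{null controllable in time $T$} if every initial state in $\X$ admits a control $\theta\in L^2(0,T)$ for which $W(T)=0$. Our aim is a simpler proof of the main theorem of Zhang and Gao \cite[Theorem 1.2]{ZG}.

\begin{theorem}\label{main}
$(1)$ If $0<\alpha<2$, then \eqref{sys} is null controllable in every time $T>T_\alpha$, and in no time $T<T_\alpha$.

\smallskip\noindent
$(2)$ If $\alpha\ge2$, then \eqref{sys} is null controllable in no time $T>0$.
\end{theorem}

\begin{remark}
For $0<\alpha<2$ and $T>T_\alpha$, the proof gives the control as a geometrically convergent series, and it reaches any target in $\X$. As in \cite{ZG}, nothing is asserted for $T=T_\alpha$.
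\end{remark}

The earlier proofs known to us all pass through an observability inequality. Zhang and Gao, following Gueye \cite{G}, expand the adjoint solution in Bessel functions. They deduce (1) from the asymptotic spacing of the Bessel zeros and the density form of Ingham's theorem. For (2) they transform the equation into one on a half-line. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} treat more general coefficients by multipliers, but for $x^\alpha$ their time exceeds $T_\alpha$. They also disprove observability for $\alpha\geq2$, by finite propagation speed on the half-line.

The closest work, and the simplest proof of the positive statement that we know, is due to Allal, Moumni and Salhi \cite{AMS}. They reach every $T>T_\alpha$ for $\alpha\in[0,2)\setminus\{1\}$, and they allow a singular potential. They combine two multiplier identities, which depend on trace results for $xu^2$, $x^{1+\alpha}u_x^2$ and $x^\alpha uu_x$ at $x=0$. The remainder is estimated by expanding a square and by a Hardy-type inequality, the latter being needed only for the potential. The resulting observability inequality yields a control by duality. The sharpness of $T_\alpha$ is quoted there from \cite{ZG}.

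We write down controlled solutions instead. The equation is invariant under $(x,t)\mapsto(\lambda x,\lambda^\rho t)$. So if $v$ is a solution with zero control, then
\[
w=\frac{\partial}{\partial\lambda}\Big|_{\lambda=1}v(\lambda x,\lambda^\rho t)=xv_x+\rho tv_t
\]
is a solution with control $Lv_x(L,\cdot)$. Its state is $\rho t$ times an isometric image of the state of $v$, plus a term of relative size at most $L^\rho$. This last term occurs once at $t=0$ and once at $t=T$. The isometry therefore dominates when $\rho T>2L^\rho$, that is, when $T>T_\alpha$. The chain rule thus replaces the two multiplier identities, the observability inequality and the passage from it to a control. One integration by parts reaches the degenerate point, and it does not involve the equation. The cases $\alpha<1$, $\alpha=1$ and $1<\alpha<2$ are treated together.

For the negative statements, let
\begin{equation}\label{dist}
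d(x)=\int_x^Ls^{-\alpha/2}\,ds
\end{equation}
be the travel time from $x$ to $L$. Then $2d(0+)$ equals $T_\alpha$ if $\alpha<2$ and $+\infty$ otherwise. When $T<2d(0+)$, a wave located close to $x=0$ at time $T/2$ does not meet $x=L$ during $[0,T]$. This turns the picture of characteristics in the introduction of \cite{ZG} into a proof.

Several ingredients are classical. The scaling field was used as a multiplier by Morawetz \cite{M} and as a commuting field by Klainerman \cite{Kl}. Correcting an approximate control by a Neumann series goes back to Russell \cite{R}. The expansion \eqref{square} is Komornik's device \cite{Ko}, also used in \cite{AMS}. Section 2 follows the transposition method of Lions \cite{L}, and the negative part is the usual energy proof of finite propagation speed. Our contribution is to use the dilation to produce the control itself.

Section 2 contains the standard material behind Theorem \ref{wp}. Theorem \ref{main} is proved in Section 3.

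\section{Well-posedness of degenerate wave equations}

Let $A\ge0$ be the self-adjoint operator in $H$ associated with the closed form $a$ on $V$. For $u\in D(A)$ we have $Au=-(x^\alpha u_x)_x$, so $D(A)$ embeds in $H^2(\varepsilon,L)$ for each $\varepsilon\in(0,L)$. We also write $A:V\to V^*$ for the map given by $\langle Af,u\rangle=a(f,u)$.

Set $S(t)=A^{-1/2}\sin(tA^{1/2})$. For $(v_0,v_1)\in\Y$, we call
\[
v(t)=S'(t)v_0+S(t)v_1,\qquad t\in\R,
\]
a \emph{free solution}. By the spectral theorem, $U(t):(v_0,v_1)\mapsto(v(t),v_t(t))$ is a strongly continuous group on $\Y$, and it conserves
\[
E=\int_0^Le\,dx,\qquad e=\tfrac12\big(v_t^2+x^\alpha v_x^2\big).
\]
We call $v$ \emph{regular} if its data lie in the dense subspace $D(A)\times V$. In that case
\[
v\in C(\R;D(A))\cap C^1(\R;V)\cap C^2(\R;H),\qquad v_{tt}+Av=0,
\]
and in particular $v\in C^1((0,L]\times\R)$. For $x>0$ the product rule then gives
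\begin{equation}\label{local}
e_t=(x^\alpha v_xv_t)_x,\qquad e_x=(v_xv_t)_t-\tfrac\alpha2x^{\alpha-1}v_x^2 .
\end{equation}
We fix a smooth function $q$ on $[0,L]$ that vanishes near $0$ and has $q(L)=1$.

\begin{lemma}\label{hidden}
For every $\alpha>0$, the map $(v_0,v_1)\mapsto v_x(L,\cdot)$ extends from regular data to a bounded map $\Y\to L^2(0,T)$.
\end{lemma}

\begin{proof}
Since $v_t(L,t)=0$, \eqref{local} gives
\[
\tfrac12L^\alpha v_x^2(L,t)=\int_0^L(qe)_x\,dx=\frac d{dt}\int_0^Lqv_xv_t\,dx+\int_0^L\Big(q'e-\tfrac\alpha2qx^{\alpha-1}v_x^2\Big)dx .
\]
The last two integrals are at most $CE$ in absolute value, because $q$ vanishes near $0$. Integrate over $(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
Identify $\X$ with the dual of $\Y$ through
\[
\omega\big((w,\tilde w),(f,g)\big)=\langle\tilde w,f\rangle-(w,g).
\]
Let $W_0=(w_0,w_1)$. For $0\le s\le T$, define $W(s)=(w(s),\tilde w(s))\in\X$ by requiring Green's formula
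\begin{equation}\label{green}
\omega\big(W(s),Z(s)\big)=\omega\big(W_0,Z(0)\big)-L^\alpha\int_0^s\theta(t)z_x(L,t)\,dt
\end{equation}
for all free solutions $z$, where $Z=(z,z_t)$. By Lemma \ref{hidden}, the right side is a bounded functional $\ell_s$ of $Z(0)$, norm-continuous in $s$. Hence $W(s)=U(-s)^*\ell_s$ is well defined, continuous in $s$, and bounded in terms of the data.

Taking $z(t)=S(s-t)u$ with $u\in D(A)$, we get
\begin{equation}\label{rep}
(w(s),u)=\langle w_1,S(s)u\rangle+(w_0,S'(s)u)-L^\alpha\int_0^s\theta(t)\,(S(s-t)u)_x(L)\,dt .
\end{equation}
Here $S(\cdot)u\in C^1(\R;D(A))$ and $S(0)=0$. So the $s$-derivative of \eqref{rep} is the right side of \eqref{green} for $z(t)=S'(s-t)u$, which is $\langle\tilde w(s),u\rangle$. As $D(A)$ is dense in $V$, it follows that $w\in C^1([0,T];V^*)$ and $w_t=\tilde w$.

The function $\psi$ of Definition \ref{def} is $\psi(t)=\int_t^TS(s-t)\xi(s)\,ds$. For $\xi\in C([0,T];D(A))$, put $u=\xi(s)$ in \eqref{rep} and integrate in $s$. By Fubini's theorem the result is \eqref{transp}. Lemma \ref{hidden} and Minkowski's inequality give $\|\psi_x(L,\cdot)\|_{L^2(0,T)}\le C\|\xi\|_{L^1(0,T;H)}$, so both this trace and \eqref{transp} extend to all $\xi$ by density. Finally, \eqref{transp} determines $w$ uniquely.
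\end{proof}

Thus the solution of \eqref{sys} is characterized by \eqref{green}. By density, it is enough to check \eqref{green} for regular $z$.

\section{Controllability of degenerate wave equations}

We begin with the two operators that describe the state of $xv_x+\rho tv_t$:
\[
J(f,g)=(g,-Af),\qquad K(f,g)=(xf_x,\ xg_x+\rho g).
\]

\begin{lemma}\label{norms}
Let $0<\alpha<2$. Then $a(u,u)^{1/2}$ is an equivalent norm on $V$. Give $V$ this norm, $V^*$ the dual norm, and $\X$, $\Y$ the Hilbert product norms. Then $J:\Y\to\X$ is a surjective isometry, and $K$ extends from $V\times V$ to an operator $\Y\to\X$ of norm at most $L^\rho$.
\end{lemma}

\begin{proof}
Let $g,u\in V$. Since $x\le L^\rho x^{\alpha/2}$, we have $\|xu_x\|^2\le L^{2\rho}a(u,u)$, which bounds the first component of $K$. It also shows that $(xgu)_x$ is integrable. So $xgu$ has a limit at $0$, and this limit is zero because $gu$ is integrable. Therefore
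\begin{equation}\label{parts}
(xg_x+\rho g,u)=-\big(g,\ xu_x+\tfrac\alpha2u\big).
\end{equation}
For $g=u$ this says $2(xu_x,u)=-\|u\|^2$, whence
\begin{equation}\label{square}
\big\|xu_x+\tfrac\alpha2u\big\|^2+\tfrac{\alpha\rho}2\|u\|^2=\|xu_x\|^2\le L^{2\rho}a(u,u).
\end{equation}
The second term on the left gives the equivalence of norms. The first, together with \eqref{parts}, gives $\|xg_x+\rho g\|_{V^*}\le L^\rho\|g\|$. Finally, $A:V\to V^*$ is now the Riesz isometry, which proves the claim about $J$.
\end{proof}

We keep these norms whenever $\alpha<2$.

\begin{lemma}\label{dilation}
Let $0<\alpha<2$, let $v$ be a free solution, and put $Y=(v,v_t)$. The solution of \eqref{sys} with initial state $KY(0)$ and control $\theta=Lv_x(L,\cdot)$ has the state
\begin{equation}\label{state}
W(t)=KY(t)+\rho t\,JY(t).
\end{equation}
\end{lemma}

\begin{proof}
Both sides depend continuously on $Y(0)\in\Y$, so we may take $v$ regular. For $0<\lambda\le1$ put $v^\lambda(x,t)=v(\lambda x,\lambda^\rho t)$.

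We first check that $v^\lambda$ solves \eqref{sys} with its own initial and boundary values. If $u\in V$, then $\tilde u(x)=u(x/\lambda)$, extended by zero for $x>\lambda L$, is also in $V$. A change of variable gives
\begin{equation}\label{a1}
(v^\lambda_{tt}(t),u)+a(v^\lambda(t),u)=\lambda^{1-\alpha}\big[(v_{tt}(\lambda^\rho t),\tilde u)+a(v(\lambda^\rho t),\tilde u)\big]=0 .
\end{equation}
A regular free solution $z$ satisfies
\begin{equation}\label{a2}
(z_{tt},f)+a(z,f)=L^\alpha f(L)z_x(L,t)
\end{equation}
for $f\in V$, and also for $f=q$ by an integration by parts away from $0$. Hence \eqref{a2} holds for $f=v^\lambda(t)\in V+\R q$. Subtracting it from \eqref{a1} with $u=z(t)$, we obtain
\[
\frac d{dt}\big[(v^\lambda_t,z)-(v^\lambda,z_t)\big]=-L^\alpha v^\lambda(L,t)z_x(L,t).
\]
This is \eqref{green} with the control $v^\lambda(L,\cdot)$.

By linearity, $(v-v^\lambda)/(1-\lambda)$ is a solution as well. Let $\lambda\uparrow1$. Since $v$ is $C^1$ near $x=L$ and $v_t(L,\cdot)=0$, the controls converge to $Lv_x(L,\cdot)$ uniformly on $[0,T]$. The operators $D_\lambda f=f(\lambda\,\cdot)$ on $H$ are strongly continuous in $\lambda$, and
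\[
f-D_\lambda f=\int_\lambda^1D_\mu(xf_x)\,\frac{d\mu}\mu\qquad\text{for }f\in V.
\]
The state of $v^\lambda$ is $\big(D_\lambda v(\lambda^\rho t),\ \lambda^\rho D_\lambda v_t(\lambda^\rho t)\big)$, and $v,v_t\in C(\R;V)\cap C^1(\R;H)$. So for each $t$, including $t=0$, the states of the quotients converge in $H\times H$ to
\[
\big(xv_x+\rho tv_t,\ \ xv_{tx}+\rho v_t+\rho tv_{tt}\big)=KY(t)+\rho t\,JY(t).
\]
The continuous dependence in Theorem \ref{wp} now gives \eqref{state}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}: controllability]
Let $0<\alpha<2$ and $T>T_\alpha$. Conservation of energy makes $U(t)$ unitary on $\Y$. By \eqref{green}, the map $P:W_0\mapsto W(T)$ for $\theta=0$ is $U(-T)^*$, so it is an isometry of $\X$.

Given $\eta\in\Y$, let $v$ be the free solution with $(v(T),v_t(T))=\eta$, and use the control $\theta=Lv_x(L,\cdot)\in L^2(0,T)$. By Lemma \ref{dilation} and linearity, it sends an initial state $W_0$ to
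\[
W(T)=PW_0+(\rho TJ+R)\eta,\qquad R=K-PKU(-T).
\]
By Lemma \ref{norms}, $J$ is a surjective isometry and
\[
\|R\|\le2L^\rho=\rho T_\alpha<\rho T .
\]
Hence $\rho TJ+R:\Y\to\X$ is invertible, by a Neumann series of ratio at most $T_\alpha/T$. So $\eta$ can be chosen to give $W(T)$ any value in $\X$, and in particular the value $0$.
\end{proof}

\begin{remark}
Inserting \eqref{state} and $z=v$ in \eqref{green}, and using \eqref{parts}, one finds
\[
L^{1+\alpha}\int_0^Tv_x^2(L,t)\,dt=(2-\alpha)TE+2\Big[\big(v_t,\ xv_x+\tfrac\alpha4v\big)\Big]_0^T .
\]
This is the combined multiplier identity of \cite{ACL,AMS} for the coefficient $x^\alpha$. So the two approaches rest on the same symmetry, and Lemma \ref{dilation} can be read as a closed formula for the operator of the Hilbert uniqueness method. Here the identity is a by-product, and it is not used.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}: lack of controllability]
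Suppose that $\alpha<2$ and $T<T_\alpha$, or that $\alpha\ge2$. In both cases $T<2d(0+)$, with $d$ as in \eqref{dist}. Choose $\varepsilon\in(0,L)$ with $d(\varepsilon)>T/2$, and a nonzero $\zeta\in C_0^\infty(0,\varepsilon)$. Let $z(t)=S(t-T/2)\zeta$. This is a regular free solution, odd about $t=T/2$. Let $e$ be its energy density, and for $t\ge T/2$ put
\[
h(x,t)=\max\big\{0,\ d(\varepsilon)-d(x)-(t-T/2)\big\}.
\]
This Lipschitz function vanishes for $x\le\varepsilon$. Where it is positive, $h_t=-1$ and $h_x=x^{-\alpha/2}$. By \eqref{local} and $z_t(L,t)=0$,
\[
\frac d{dt}\int_0^Lhe\,dx=\int_0^L\big(h_te-h_xx^\alpha z_xz_t\big)dx=-\frac12\int_{\{h>0\}}\big(z_t+x^{\alpha/2}z_x\big)^2dx\le0 .
\]
The nonnegative function $he$ vanishes at $t=T/2$, and hence for all $t\ge T/2$. Since $h(L,t)>0$ on $[T/2,T]$ and $e$ is continuous up to $x=L$, we get $z_x(L,t)=0$ on this interval. By oddness, $z_x(L,\cdot)=0$ on $[0,T]$.

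Now take $W_0=(-z_t(0),z(0))\in\X$. For every control $\theta$, \eqref{green} gives
\[
\omega\big(W(T),Z(T)\big)=\|z(0)\|^2+\|z_t(0)\|^2>0,
\]
because $z$ is not the zero solution. Thus $W(T)\ne0$ whatever the control.
\end{proof}

\end{document}
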